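# Optimal Motif Covers for Complements of Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by overlapping community detection, Li, Dau, Puleo and Milenkovic studied how many cliques are needed to cover all edges and triangles of a graph. For graphs on $n$ vertices in which every vertex has at most $d$ non-neighbors, they proved the bound $O(d^3\log n)$, extending Alon's 1986 bound $O(d^2\log n)$ for edges. We make two contributions. First, we determine the correct order of magnitude for every motif size $t$ and all $n\ge t(d+1)$: in the worst case, covering all cliques on at most $t$ vertices takes $\Theta_t(d^t\log n/\log d)$ cliques. The upper bound is attained by a randomized polynomial-time algorithm, and it is $O(d^t)$ whenever $n$ is polynomial in $d$. Second, for edges and for $n$ large in terms of $d$, we determine the asymptotics: the largest intersection number is $(1/8+o(1))\,d^2\log n/\log d$.

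## 1 Introduction

A basic model of overlapping communities assigns a set of latent features to each vertex of a network and joins two vertices when they share a feature. The least number of features that explains a graph is its *intersection number*, which equals the least number of cliques that cover its edges [11]. Li, Dau, Puleo and Milenkovic [14] proposed that triangles and larger motifs should also be explained by common features. This leads to *motif covers*, and they gave two bounds on the number of features required.

Their first bound depends only on the number of vertices. Its conjectured extension to larger motifs [8] is now known asymptotically [4], and exactly for large graphs [20]. Their second bound concerns graphs whose complement has maximum degree at most $d$. Here the order of magnitude was not known even for edges. Alon [1] proved that $O(d^2\log n)$ cliques suffice, and Eaton and Rödl [10] showed that $\Omega(d^2\log(n/2d)/\log d)$ may be necessary. The bound in [14] for edges and triangles is $O(d^3\log n)$. Both upper bounds choose cliques independently at random. See [17, 18] for recent work on special graphs and on hypergraphs.

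We show that the answer is $\Theta_t(d^t\log n/\log d)$ for motifs of every size $t$. The main step produces $O(d^t)$ random cliques that miss any given motif with probability $d^{-\Omega(1)}$, whereas the same number of independent random cliques can miss it with constant probability. For complete multipartite graphs, motif covers are covering arrays, and such a gain is known to follow from linear algebra [7]. We obtain it without assuming any structure. For edges, a different construction also identifies the leading constant.

The remaining sections are arranged as follows. Section 2 fixes the notation. Section 3 presents the covering algorithm and the matching lower bound. Section 4 gives the asymptotics of the intersection number. The longer proofs are in the Appendix.

## 2 Intersection Representations and Motif Covers

For $t\ge2$, let $\theta_t(G)$ be the least number of cliques of $G$ such that every clique with between $2$ and $t$ vertices lies in one of them. Equivalently, $\theta_t(G)$ is the least number of features for which a set of between $2$ and $t$ vertices is a clique exactly when its members share a feature. Thus $\theta_2$ is the intersection number and $\theta_3$ is the edge-triangle clique cover number of [14].

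We work in the complement $H$ of $G$, on the vertex set $V$. All neighborhoods $N(v)$ are taken in $H$, and the task is to cover the small independent sets of $H$ by independent sets. Logarithms are binary, except for $\ln$. Implicit constants may depend on $t$ and, in the proof of Theorem 4, on $\varepsilon$.

We use three standard tools [3, 15].

* **Chernoff bound.** If $Z$ is a sum of independent variables with values in $[0,b]$ and $\mathbb EZ\le\mu$, then $\Pr(Z\ge\mu+\lambda)\le\exp(-\lambda^2/(b(2\mu+\lambda)))$.
* **Bounded differences.** If $Z$ is a function of $m$ independent variables, each of which can change it by at most $b$, then $\Pr(Z\ge\mathbb EZ+\lambda)\le\exp(-2\lambda^2/(mb^2))$.
* **Local lemma.** Suppose that finitely many events are determined by independent variables, and that each has probability at most $p$ and shares variables with at most $s$ others. If $ep(s+1)\le1$, then all the events can be avoided.

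## 3 Motif Covers of Complements of Sparse Graphs

### 3.1 Problem Formulation

Let $F_t(n,d)$ be the maximum of $\theta_t(G)$ over all $n$-vertex graphs whose complement has maximum degree at most $d$.

**Theorem 1.** *For every $t\ge2$ there are $c_t,C_t>0$ such that, for all $d\ge2$ and $n\ge t(d+1)$,*
$$c_t\,\frac{d^t\log n}{\log d}\ \le\ F_t(n,d)\ \le\ C_t\,\frac{d^t\log n}{\log d}.$$
*For fixed $t$, a cover satisfying the upper bound can be found in randomized polynomial time.*

In the remaining range $t\le n<t(d+1)$, the Turán graph $T(n,t)$ shows that $F_t(n,d)=\Theta(n^t)$. Hence the order of $F_t$ is determined for all parameters. We deduce Theorem 1 at the end of this section.

### 3.2 A Randomized Covering Algorithm

The algorithm adds the vertices of a motif one at a time. Suppose that an independent set $X$ contains the vertices added so far, and give the vertices of $X$ random labels. A new vertex $w$ selects, from a fixed list, a few sets of labels that avoid the labels of its neighbors and together contain all other labels. Vertices that select the same set must then be divided into independent sets. For this to be cheap, the selections must be spread evenly over the list, even when many vertices avoid the same labels. The first lemma provides such a list.

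**Lemma 1.** *Let $D\ge2$, let $L$ be a set of $K=D^D$ labels, and let $1\le j\le K$. There are sets $A_\omega\subseteq L$, indexed by a set $\Omega_j$ with $|\Omega_j|\le K^{11t}$, with the following property. For every $U\subseteq L$ with $|U|\le j$, there is a random set $R\subseteq\Omega_j$ such that:*

*(a) $A_\omega\cap U=\varnothing$ for every $\omega\in R$;*

*(b) every set of at most $t$ labels outside $U$ lies in $A_\omega$ for some $\omega\in R$;*

*(c) $\Pr(\omega\in R)\le\pi_j:=(192j^2)^t/|\Omega_j|$ for every $\omega\in\Omega_j$.*

The cost in (c) grows with $j$, so we also need to control the vertices that have many neighbors in $X$. Put $S_j(I)=\{w\in V:|N(w)\cap I|\ge j\}$. Call an independent set $I$ *balanced* if

1. $|N(w)\cap I|\le\log d$ for every $w\in V$, and
2. for every $j\ge2$, no nonempty subset of $S_j(I)$ induces a subgraph of minimum degree at least $d2^{-j}$.

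Call $Y\subseteq V$ *$\Delta$-sparse* if $|N(w)\cap Y|\le\Delta$ for every $w\in V$.

**Lemma 2.** *Let $d$ be sufficiently large, let $\Delta\ge\sqrt d$, and let $Y$ be $\Delta$-sparse. There is a random family of $O(\Delta)$ balanced subsets of $Y$ whose union misses any given vertex of $Y$ with probability at most $1/d$.*

These lemmas are proved in Appendices 5.1 and 5.2.

Let $d$ be large in terms of $t$, and choose the largest $D$ with $K=D^D\le d^{1/(22t)}$. Then $K\ge d^{1/(44t)}$ and $|\Omega_j|\le\sqrt d$. Put
$$j_{\max}=1+\lfloor t\log d\rfloor\le K,\qquad \delta_j=2d\,2^{-j/t}.$$
A *state* of depth $i$ is a tuple $(I_1,\dots,I_i;X;j_0)$, where $X\subseteq I_1\cup\dots\cup I_i$ is independent and the integer $j_0$ is called the *level*. In states of depth less than $t$, the sets $I_1,\dots,I_i$ are balanced.

> **Algorithm 1: One round of motif covering**
>
> **Initialization:** one state of depth $0$, with $X=\varnothing$ and level $1$.
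>
> Process each state $(I_1,\dots,I_i;X;j_0)$ with $i<t$ as follows, using fresh randomness.
>
> 1. Put $W=I_1\cup\dots\cup I_i$ and choose a uniformly random map $h:W\to L$.
> 2. For $j_0\le j\le j_{\max}$, put $V_j=\{w\in V:|N(w)\cap W|=j-1\}$. Each $w\in V_j$ independently draws $R_w\subseteq\Omega_j$ by Lemma 1, with $U=h(N(w)\cap W)$.
> 3. For each such $j$ and each $\omega\in\Omega_j$, put $X_\omega=\{u\in X:h(u)\in A_\omega\}$ and $Y_\omega=\{w\in V_j:\omega\in R_w\}$, and perform Steps 4–6.
> 4. If $i<t-1$, delete from $Y_\omega$ all neighbors of the vertices of $V$ that have more than $3\pi_jd$ neighbors in $Y_\omega$. Apply Lemma 2 to the remainder, with $\Delta=3\pi_jd$.
> 5. If $i=t-1$, use a partition of $V_j$ into $t-1$ ordered parts, determined by the state, in which each vertex has at most $\delta_j$ earlier neighbors in its own part. Delete from $Y_\omega$ each vertex with more than $2\pi_j\delta_j+d^{1/4}$ such neighbors in $Y_\omega$. Color the remainder greedily, with a separate palette for each part.
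> 6. For each balanced set or color class $I$ obtained, create the state $(I_1,\dots,I_i,I;\,X_\omega\cup I;\,j)$.
>
> **Output:** the sets $X$ of all states.

The partition in Step 5 exists for the following reason. Each $w\in V_j$ has at least $j'=\lceil(j-1)/(t-1)\rceil$ neighbors in some $I_r$, and we place it in part $r$. If $j'\ge2$, then balance lets us repeatedly remove from this part a vertex of degree less than $d2^{-j'}\le\delta_j$, and we reverse the order of removal. If $j'\le1$, then $j\le t$ and $\delta_j\ge d$, so any order works.

**Theorem 2.** *For $d\ge d_0(t)$, Algorithm 1 outputs $O(d^t)$ independent sets of $H$. Any given independent set with at most $t$ vertices lies in one of them with probability at least $1-d^{-1/(50t)}$.*

*Proof.* The vertices of the motif are added so that the levels never decrease. The exponential saving $2^{-j/t}$ in the last step then pays for the polynomial costs of all earlier steps. The details are in Appendix 5.3. ∎

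### 3.3 A Matching Lower Bound

The next bound comes from a counting argument of the kind used by Eaton and Rödl [10] for $t=2$. It is proved in Appendix 5.4.

**Theorem 3.** *Let $d\ge2$, $n\ge t(d+1)$ and $a=\lceil d/2\rceil$. Then*
$$F_t(n,d)\ge\max\left\{(d+1)^t,\ (d+1)^{t-2}\,\frac{a^2}{2}\,\frac{\log(n/(6td))}{\log(a+1)}\right\}.$$

*Proof of Theorem 1.* If $n\ge(6td)^2$, the second term in Theorem 3 is at least $d^t\log n/(16\log d)$. Otherwise $\log n/\log d=O(1)$, and the first term suffices.

For the upper bound with $d\ge d_0(t)$, run Algorithm 1 independently $\lceil50t(t+1)\log n/\log d\rceil$ times. Each of the at most $n^t$ motifs is missed with probability at most $n^{-t-1}$. Hence all are covered with probability at least $1/2$. If $d<d_0(t)$, use $d_0(t)$ as the degree bound, which gives $O(\log n)$ sets. Every step takes polynomial time, including the constructions in Appendices 5.1 and 5.2. ∎

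## 4 Asymptotics of the Intersection Number

For edges, the constant in Theorem 3 is the correct one.

**Theorem 4.** *As $d\to\infty$, uniformly over all $n$ with $\log n\ge d^{16}$,*
$$F_2(n,d)=\left(\frac18+o(1)\right)\frac{d^2\log n}{\log d}.$$

*Proof.* The lower bound is Theorem 3. The upper bound is proved in Appendices 5.5 and 5.6. ∎

The constant arises as follows. We divide the edges of $H$ into *heavy* edges, which lie in small dense pieces, and *light* edges. The heavy edges can be represented at negligible cost. A vertex with $a$ heavy edges is made responsible for about $(d-a)/2$ light edges, and each of these takes about $\log n/\log d$ features. To first order, the vertex competes for features only with its $a$ heavy neighbors, and $a(d-a)/2\le d^2/8$.

We do not determine the leading constant for $t\ge3$, or for $t=2$ and smaller $n$.

## 5 Appendix

### 5.1 Proof of Lemma 1

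The construction borrows two ideas. As in private information retrieval [6], we use two queries that are individually uniform and together identify a label. As in constructions of matching vectors [9], we test equality through a squared distance.

**One forbidden label.** Identify $L$ with $\{0,\dots,D-1\}^D$ and put $Q=D^3$. For $x\in\mathbb Z_Q^D$ and $v\in L$, write the pair of residues
$$\big(\langle x,v\rangle,\ \langle v,v\rangle\big)\pmod Q$$
as six base-$D$ digits $\phi_{x,1}(v),\dots,\phi_{x,6}(v)$. Let $\Omega$ consist of all triples $(x,i,S)$ with $x\in\mathbb Z_Q^D$, $i\in[6]$ and $S\subseteq\{0,\dots,D-1\}$. Put
$$A_{x,i,S}=\{v\in L:\phi_{x,i}(v)\in S\}.$$
Then $|\Omega|=6K^32^D\le K^6$.

Given $u\in L$, choose $x$ uniformly. For each $y\in\{x,x+u\}$ and $i\in[6]$, split the digits other than $\phi_{y,i}(u)$ uniformly at random into two sets $S$ and $S'$. Put both $(y,i,S)$ and $(y,i,S')$ into $R(u)$. None of the selected sets contains $u$. Since $x$ and $x+u$ are both uniform, each triple is selected with probability at most
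$$2Q^{-D}\cdot2\cdot2^{-(D-1)}=48/|\Omega|.$$

Suppose that $v$ lies in no selected set. Then $v$ and $u$ have the same six digits at $x$ and at $x+u$. It follows that
$$\langle u,v\rangle\equiv\langle u,u\rangle\equiv\langle v,v\rangle\pmod Q.$$
So $Q$ divides $\|u-v\|^2$. This number is less than $Q$, and hence $v=u$. The selected sets therefore have union $L\setminus\{u\}$.

**Several forbidden labels.** By [5], there is a family $\mathcal H$ of at most $4K^2$ maps $L\to[j^2]$ such that any two labels collide under at most a $1/j^2$ fraction of the maps. Let $\Omega'=\mathcal H\times[j^2]\times\Omega$ and $A_{\eta,b,\omega}=\eta^{-1}(b)\cap A_\omega$. Then $|\Omega'|\le K^{11}$.

At least half of the maps are injective on $U$. Choose one of these, $\eta$, uniformly. If the bucket $\eta^{-1}(b)$ contains some $u\in U$, select $(\eta,b,\omega)$ for all $\omega\in R(u)$. If it contains no element of $U$, use $R(u)\cup R(u')$ for two arbitrary distinct labels $u,u'$. The selected sets have union $L\setminus U$. Each index is selected with probability at most
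$$\frac{2}{|\mathcal H|}\cdot\frac{96}{|\Omega|}=\frac{192j^2}{|\Omega'|}.$$

Finally, let $\Omega_j=(\Omega')^t$ and $A_{(\omega_1,\dots,\omega_t)}=A_{\omega_1}\cup\dots\cup A_{\omega_t}$. The product of $t$ independent copies of the preceding selection satisfies (a), (b) and (c). ∎

### 5.2 Proof of Lemma 2

**Claim.** *Let $Y$ be $\Delta$-sparse, where $\Delta\ge1$, and let $p=2^{-10}/\Delta$. There is a random balanced set $I\subseteq Y$ with $\Pr(u\in I)\ge p/2$ for every $u\in Y$.*

Let $J$ contain each vertex of $Y$ independently with probability $p$. Fix $j\ge2$ and $\ell\ge1$. A walk $u,w_1,\dots,w_\ell$ in $H$ is a *$(j,\ell)$-chain from $u$* if there are pairwise disjoint $j$-sets $U_i\subseteq N(w_i)\cap J$ with $u\in U_1$. Call $u\in J$ *bad* if, for some $j\ge2$ and $\ell\ge1$, there are at least $d^\ell8^{-j\ell}$ such chains.

Conditionally on $u\in J$, the expected number of $(j,\ell)$-chains from $u$ is at most
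$$d^\ell(p\Delta)^{j\ell-1}\le d^\ell32^{-j\ell}.$$
By Markov's inequality, $u$ is bad with conditional probability at most $\sum_{j\ge2,\,\ell\ge1}4^{-j\ell}<1/10$. It has a neighbor in $J$ with probability at most $2^{-10}$.

Start with the set $I$ of isolated vertices of $H[J]$. We show that, whenever $I$ is not balanced, we can find a bad vertex in $I$. Deleting such vertices one at a time then proves the claim.

Suppose first that some $w$ has $j>\log d$ neighbors in $I$. Each of them starts a $(j,1)$-chain, and is bad because $d8^{-j}<1$.

Suppose next that $j\ge2$ and that a nonempty set $S\subseteq S_j(I)$ induces minimum degree at least $\delta=d2^{-j}$. Such a set, if one exists, is found by repeatedly removing vertices of smaller degree. Choose $u\in I$ to maximize $a=|N(u)\cap S|$. Then $a\ge1$. Put
$$\ell=\lfloor\delta/(2ja)\rfloor+1.$$
We build chains inside $S$, with all sets $U_i$ inside $I$. There are $a$ choices for $w_1\in N(u)\cap S$, and for each we fix a set $U_1$ containing $u$. After $i\le\ell-1$ steps, at most $ija\le\delta/2$ vertices of $S$ have a neighbor in $U_1\cup\dots\cup U_i$. So at least $\delta/2$ vertices of $N(w_i)\cap S$ have none. Any of them can serve as $w_{i+1}$, since its neighbors in $I$ are all new. As $a>\delta/(2j\ell)$, the number of chains is at least
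$$a(\delta/2)^{\ell-1}\ge\frac{(\delta/2)^\ell}{j\ell}\ge d^\ell8^{-j\ell}.$$
Thus $u$ is bad, and the claim follows.

To prove the lemma, we may assume $\Delta\le d$. Take $2^{13}\lceil\Delta\rceil$ independent samples from the claim. Each vertex of $Y$ remains uncovered with probability at most $e^{-4}$. Let $Z_w$ count the uncovered vertices of $N(w)\cap Y$. The samples are balanced, so changing one of them changes $Z_w$ by at most $\log d$. As long as $\Delta\ge d^{1/4}$, bounded differences give
$$\Pr(Z_w>\Delta/2)\le\exp(-\Omega(\Delta/\log^2d))\le d^{-4}.$$
Abandon every uncovered vertex that has a neighbor $w$ with $Z_w>\Delta/2$. A given vertex is abandoned with probability at most $d^{-3}$, and the remaining uncovered set is $\Delta/2$-sparse.

Repeat this step until the sparsity parameter $\Delta'$ falls below $d^{1/4}$. Then take $2^{13}\lceil\Delta'\ln d\rceil$ further samples, which miss a remaining vertex with probability at most $d^{-4}$. The total number of sets is $O(\Delta+d^{1/4}\log d)=O(\Delta)$. A given vertex is missed with probability at most $d^{-3}\log d+d^{-4}\le1/d$. ∎

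### 5.3 Proof of the Covering Guarantee

We prove Theorem 2.

**Independence.** If $u\in X$ is adjacent to $w\in Y_\omega$, then $h(u)\in h(N(w)\cap W)$. By Lemma 1(a), $u\notin X_\omega$. Hence no edge joins $X_\omega$ to $Y_\omega$, and by induction every output set is independent.

**Size.** We have $\pi_jd\ge\sqrt d$, so Lemma 2 applies in Step 4. A state of depth less than $t-1$ therefore has $|\Omega_j|\cdot O(\pi_jd)=O(j^{2t}d)$ children of level $j$. In particular, there are only $d^{t-1}(\log d)^{O(1)}$ states of depth less than $t$.

A state of depth $t-1$ has at most
$$|\Omega_j|\,(t-1)(2\pi_j\delta_j+d^{1/4}+1)=O\big(j^{2t}2^{-j/t}d+d^{3/4}\big)$$
children of level $j$. Levels never decrease, so all ancestors of such a child have level at most $j$. The number of states of depth $t$ is thus at most
$$\sum_{j=1}^{j_{\max}}O\big((j^{2t+1}d)^{t-1}\big)\cdot O\big(j^{2t}2^{-j/t}d+d^{3/4}\big)=O(d^t).$$

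**Coverage.** Fix an independent set $T$ with $|T|\le t$. We follow a path of states and maintain two properties at depth $i$:

* the set $X$ contains a specified $i$-subset $T_i$ of $T$;
* every $w\in T\setminus T_i$ satisfies $1+|N(w)\cap W|\ge j_0$.

Both hold initially. Condition on the current state, and choose $w\in T\setminus T_i$ to minimize $j=1+|N(w)\cap W|$. Then $j_0\le j\le j_{\max}$.

The sets $T_i$ and $N(w)\cap W$ are disjoint. Their images under the fresh map $h$ meet with probability at most $tj_{\max}/K$. If the images are disjoint, Lemma 1(b) gives some $\omega\in R_w$ with $T_i\subseteq X_\omega$. Take the first such $\omega$.

Condition on $h$ and $R_w$, which determine $\omega$. The other vertices enter $Y_\omega$ independently, each with probability at most $\pi_j$. By the Chernoff bound, $w$ is deleted in Step 4 or Step 5 with probability at most $d\exp(-d^{1/4}/3)$. If it is not deleted, it lies in one of the sets $I$ with probability at least $1-1/d$.

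In the corresponding child, put $T_{i+1}=T_i\cup\{w\}$. The first property holds by construction. The second holds because $w$ minimized $j$ and $W$ only grows. The total probability of failure is at most
$$t\left(\frac{tj_{\max}}{K}+d\,e^{-d^{1/4}/3}+\frac1d\right)\le d^{-1/(50t)}$$
for large $d$. ∎

### 5.4 Proof of the Lower Bound

We prove Theorem 3. If $H$ consists of $t$ disjoint copies of $K_{d+1}$ and isolated vertices, then no independent set contains two transversals of these cliques. This gives the bound $(d+1)^t$.

Let $m$ be the largest multiple of $2a$ that is at most $n-(t-2)(d+1)$. Then $m\ge n/t$. On $m$ vertices, fix $m/a$ disjoint copies of $K_a$ and add any $a$ perfect matchings. The resulting graph has maximum degree at most $2a-1\le d$.

There are at least $(m/2)!\ge(m/(2e))^{m/2}$ perfect matchings on $m$ vertices. A graph of maximum degree at most $d$ contains at most $d^{m/2}$ of them. We therefore obtain at least $(m/(2ed))^{am/2}$ different graphs.

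Every independent set in these graphs is one of the $(a+1)^{m/a}$ partial transversals of the fixed cliques. A graph is determined by a list of independent sets that covers its non-edges. Hence one of these graphs requires at least
$$M=\frac{a^2}{2}\,\frac{\log(m/(2ed))}{\log(a+1)}$$
independent sets. Add to it $t-2$ disjoint copies of $K_{d+1}$ and enough isolated vertices to reach order $n$. For each of the $(d+1)^{t-2}$ transversals of the new cliques, at least $M$ members of any cover contain that transversal. No member contains two transversals. Since $m/(2ed)\ge n/(6td)$, the theorem follows. ∎

### 5.5 Three Lemmas for the Intersection Number

The first lemma applies Alon's random construction [1] to colors in place of vertices.

**Lemma 3.** *Let $\mu$ be a proper coloring of $H$ by binary strings of length $b\ge1$. Then $O(d^3b)$ independent sets cover all pairs $\{u,v\}$ with $\mu(u)\notin\mu(N(v))$ and $\mu(v)\notin\mu(N(u))$.*

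*Proof.* Select each color with probability $1/(d+1)$. Take the vertices that have a selected color and no neighbor with a selected color. A pair as in the statement is covered when its own colors are selected and at most $2d$ specified other colors are not. This event has probability at least $e^{-2}(d+1)^{-2}$. There are $2^{O(db)}$ events of this form, so $O(d^3b)$ independent trials suffice. ∎

The second lemma treats small dense pieces. It builds on the first-and-last-difference argument of Gargano, Körner and Vaccaro [12]; see also [2]. We use extreme points in the plane, and we randomize the construction so that it tolerates edges between pieces.

**Lemma 4.** *Let $d$ be large and $\log n\ge d^{16}$. Consider a family of nonempty vertex sets, called bundles. Suppose that each bundle has at most $d^3$ vertices and that each vertex lies in at most $r$ bundles, where $1\le r\le d$. Then there are tags $\beta(B)$ of $O(d^4\sqrt{\log n})$ bits and $O(rd\log d\log n)$ independent sets with the following property. If $B\ne B'$, $\beta(B)=\beta(B')$, $u\in B$ and $v\in B'$, then one of the sets contains both $u$ and $v$.*

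*Proof.* Let $\Gamma$ be a vector space over $\mathbb F_2$ with $16rd\le|\Gamma|<32rd$, and let $\chi:V\to\Gamma$ be a proper coloring. Put $m=\lceil12\log d\rceil$. List all constant vectors of $\Gamma^m$ and a basis of $\Gamma^m$, writing each twice in succession. Call this list $a_1,\dots,a_E$, so that $E=O(d^2)$.

Put $p_i=(i,i^2)$ and $g=2\lceil\sqrt{\log n}\rceil$, and consider the integer boxes
$$\Lambda=[1,g]^2,\qquad Z=[-E^2,g]^2,\qquad\Lambda^+=[-E^2,g+E^2]^2.$$
Give each bundle an array $x_B:\Lambda^+\to\mathbb F_2$. Fix the entries with even first coordinate so that distinct bundles differ somewhere in $\Lambda$. This is possible because there are at most $n^2$ bundles. Choose all other entries independently and uniformly. The tag $\beta(B)$ is the restriction of $x_B$ to $\Lambda^+\setminus\Lambda$, and it has the stated length.

For $z\in Z$, define
$$c_B(z)=\sum_{i=1}^Ex_B(z+p_i)\,a_i\in\Gamma^m.$$
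One copy of each listed vector has a random coefficient. So for fixed $z$, the vectors $c_B(z)$ are independent and uniform. For $z\in Z$, $k\in[m]$ and $\gamma\in\Gamma$, let
$$P_{z,k,\gamma}=\{v:\ c_B(z)_k+\chi(v)=\gamma\text{ for some bundle }B\ni v\}.$$
The isolated vertices of $H[P_{z,k,\gamma}]$ form one of our independent sets. There are $|Z|m|\Gamma|=O(rd\log d\log n)$ of these.

For $v\in B$ and $z\in Z$, call $k$ *spoiled* if $v$ has a neighbor in $P_{z,k,\gamma}$, where $\gamma=c_B(z)_k+\chi(v)$. The bundle $B$ itself cannot cause this, since $\chi$ is proper. Thus each $k$ is spoiled independently, with probability at most $rd/|\Gamma|\le1/16$. At least half of the indices are spoiled with probability at most $2^m16^{-m/2}\le d^{-12}$.

This last event involves $O(d^4)$ array entries, and each entry is involved in $O(d^7)$ such events. By the local lemma, we may fix the arrays so that fewer than half of the indices are spoiled for every triple $(v,B,z)$.

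Now let $B,B',u,v$ be as in the statement. Choose $i$ so that $a_i$ is the constant vector with value $\chi(u)+\chi(v)$. The arrays $x_B$ and $x_{B'}$ differ on a nonempty subset of $\Lambda$, and nowhere else. Let $y$ maximize $f(y_1,y_2)=y_2-2iy_1$ on this subset, and put $z=y-p_i\in Z$. For $i'\ne i$,
$$f(z+p_{i'})=f(y)+(i'-i)^2>f(y),$$
so the arrays agree at $z+p_{i'}$. Hence $c_B(z)+c_{B'}(z)=a_i$. That is, $c_B(z)_k+\chi(u)=c_{B'}(z)_k+\chi(v)$ for every $k$. Some $k$ is spoiled for neither $(u,B,z)$ nor $(v,B',z)$, and it gives the required set. ∎

The third lemma shows that edges lying in few triangles have little effect on the chromatic number. Its proof uses Rosenfeld's counting method [19] together with the recoloring of a neighborhood, as in [13, 16].

**Lemma 5.** *Fix $0<\varepsilon<1/2$ and an integer $J\ge0$, and let $\Delta$ be sufficiently large. Let $F$ have maximum degree at most $\Delta$, and give each vertex a rank $\rho(v)\in\{0,\dots,J\}$. Suppose that each $v$ has at most $D\le\Delta$ neighbors $u$ satisfying both $\rho(u)\ge\rho(v)$ and $|N_F(u)\cap N_F(v)|>\sqrt\Delta$. Then $F$ can be properly colored with $\lceil D+\varepsilon\Delta\rceil$ colors.*

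*Proof.* Let $Z(S)$ count the proper colorings of $F[S]$ with this many colors. Put
$$\delta=\frac{\varepsilon}{8}e^{-8/\varepsilon},\qquad\gamma_{-1}=1,\qquad\gamma_j=\frac{\delta^2}{8}\exp\left(-\frac4{\delta\gamma_{j-1}}\right).$$
The numbers $\gamma_j$ are positive and decreasing. We prove by induction on $|S|$ that
$$Z(S\cup\{v\})\ge\gamma_{\rho(v)}\Delta\,Z(S)\qquad(v\notin S).\tag{1}$$
This implies the lemma.

By induction, $Z(S)>0$. Take a uniformly random proper coloring of $F[S]$, and let $L(u)$ be the set of colors absent from the neighbors of $u$ in $S$. Then $Z(S\cup\{v\})/Z(S)=\mathbb E|L(v)|$. For $u\in S$, induction also gives
$$\mathbb E\frac1{|L(u)|}\le\frac{Z(S\setminus\{u\})}{Z(S)}\le\frac1{\gamma_{\rho(u)}\Delta}.\tag{2}$$

Write $j=\rho(v)$ and divide $N_F(v)\cap S$ into three sets. The set $B$ consists of the vertices with at most $\sqrt\Delta$ neighbors in $N_F(v)$. The set $A$ consists of the other vertices of rank at least $j$, so $|A|\le D$. The set $C$ is the remainder.

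For $u\in B$, let $L_0(u)\supseteq L(u)$ be the set of colors absent from its neighbors in $S\setminus B$. Call $u$ *tight* if $|L_0(u)|<2\sqrt\Delta$. By (2) and Markov's inequality, the expected number of tight vertices is at most $2\sqrt\Delta/\gamma_J\le\varepsilon\Delta/4$.

Recolor the non-tight vertices of $B$ one at a time, and then the vertices of $C$. Each receives a uniform color from its current list $L(u)$. Tightness depends only on the colors outside $B$, so the coloring remains uniform throughout. Let $R$ be the set of colors that appear neither on $A$, nor on a tight vertex, nor on a vertex already recolored. At the end, $R=L(v)$.

*Recoloring $B$.* The initial set $R_0$ has size at least $\varepsilon\Delta/2$ with probability at least $1/2$. Condition on the initial coloring. The current list of a non-tight $u\in B$ is contained in $L_0(u)$ and has size at least $|L_0(u)|/2$. Hence a color $c\in R_0$ survives this phase with probability at least $e^{-4s_c}$, where $s_c$ is the sum of $1/|L_0(u)|$ over the non-tight $u$ with $c\in L_0(u)$.

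Since $\sum_cs_c\le\Delta$, convexity shows that the expected number of survivors is at least $|R_0|e^{-4\Delta/|R_0|}$. Thus, unconditionally, $\mathbb E|R|\ge2\delta\Delta$ after this phase. As $|R|\le2\Delta$, we then have $|R|\ge\delta\Delta$ with probability at least $\delta/2$.

*Recoloring $C$.* Suppose that $R$ is nonempty. Recoloring $u$ removes a color from $R$ with probability at most $|R|/|L(u)|$, and such a removal lowers $\ln(|R|+1)$ by at most $1/|R|$. By (2), the total decrease of $\ln(|R|+1)$ in this phase has expectation at most $1/\gamma_{j-1}$. It exceeds $4/(\delta\gamma_{j-1})$ with probability at most $\delta/4$. Therefore
$$\mathbb E|L(v)|\ge\frac\delta4\left(\delta\Delta e^{-4/(\delta\gamma_{j-1})}-1\right)\ge\gamma_j\Delta,$$
which proves (1). ∎

### 5.6 Proof of the Upper Bound on the Intersection Number

We prove the upper bound in Theorem 4. Fix $0<\varepsilon<1/10$, let $d$ be large, and put
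$$\tau=\lceil(\ln d)^4\rceil,\qquad k=d\tau,\qquad q=\lfloor d/\tau^5\rfloor,\qquad\Delta=\frac{d^2}{kq}\ge\tau^4.$$

**Step 1: Heavy and light edges.** Declare each vertex a *center* with probability $p=10\ln d/\tau$. An edge whose ends have at least $\tau$ common neighbors has no center among them with probability at most $d^{-10}$. A vertex has more than $2pd$ neighboring centers with probability at most $e^{-pd/3}$. Each of these events shares variables with $O(d^3)$ others, so we can avoid all of them. Make every nonempty neighborhood of a center a bundle.

Call an edge *light* if it lies inside no bundle. While some nonempty set of at most $d^3$ vertices induces a light subgraph of minimum degree at least $\tau$, make that set a bundle. Each vertex joins at most $d/\tau$ bundles in this process. At the end, fix the set of light edges and call the other edges *heavy*. Two properties now hold:

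* the ends of a light edge have fewer than $\tau$ common neighbors;
* every set $S$ with $|S|\le d^3$ spans at most $\tau|S|$ light edges.

Let $T(v)$ be the set of vertices with more than $\tau^2$ light edges into $N(v)$. Applying the second property to $N(v)\cup T(v)$ gives $\tau^2|T(v)|/2\le\tau(d+|T(v)|)$. Hence $|T(v)|\le3d/\tau$.

Let $a_v$ be the number of heavy edges at $v$. Using Euler tours, orient the light edges so that each $v$ has out-degree at most $(d-a_v+1)/2$. Give $v$ the rank $\rho(v)=\lfloor a_v/(\varepsilon d)\rfloor$, and let $P(v)$ be the set of its heavy neighbors of rank at least $\rho(v)$. Writing $\operatorname{out}(S)$ for the sum of the out-degrees in $S$, we have
$$\operatorname{out}(N(v))\le\frac{d(d+1)}2,\qquad
\operatorname{out}(P(v))\le\frac{a_v(d-a_v+\varepsilon d+1)}2\le\Big(\frac18+\varepsilon\Big)d^2.\tag{3}$$
For $S\subseteq N(v)$, let $m_S(u)$ count the arcs from $S$ to $u$. Then $m_S(u)\le\tau^2$ for $u\notin T(v)$.

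**Step 2: Good arcs.** We choose a map $\kappa:V\to[k]$ such that the following hold for every $v$.

(i) At most $12d/\tau$ vertices $u\in N(v)$ share their value of $\kappa$ with another vertex of $N(u)\cup N(v)\cup T(v)$.

(ii) For $S\in\{N(v),P(v)\}$ and $i\in[k]$,
$$\sum_{u\notin T(v),\ \kappa(u)=i}m_S(u)\le\frac{\operatorname{out}(S)+\varepsilon d^2}{k}.$$

Take $\kappa$ uniformly at random. For (i), expose the values outside $N(v)$ first, and then those in $N(v)$ one at a time. Each $u\in N(v)$ repeats a value already exposed in $N(u)\cup N(v)\cup T(v)$ with conditional probability at most $3/\tau$. The number of repetitions is therefore dominated by a binomial variable with mean $3d/\tau$. The count in (i) is at most twice this number, so (i) fails with probability at most $e^{-d/\tau}$. By the Chernoff bound, (ii) fails with probability $\exp(-\Omega(d/\tau^3))$. Both events involve only vertices within distance two of $v$, and the local lemma applies.

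Call an arc $v\to u$ *good* if $u\notin T(v)$ and $u$ is not counted in (i). Each vertex has at most $15d/\tau$ outgoing arcs that are not good. For each $u$, form one more bundle from $u$ and the tails of the arcs into $u$ that are not good. Now every edge of $H$ lies inside a bundle or is a good arc. Each vertex lies in at most $r=O(d/\log^3d)$ bundles. Apply Lemma 4, at a cost of $O(d^2\log n/\log^2d)$ independent sets.

Let $X_i$ be the set of isolated vertices of $H[\kappa^{-1}(i)]$. Let $Y_i$ be the set of tails of good arcs whose head has value $i$. Each $v\in Y_i$ has exactly one neighbor of value $i$. This neighbor, denoted by $u_i(v)$, lies in $X_i$. Moreover, no vertex of $T(v)$ has value $i$.

**Step 3: One round.** Suppose that $V$ has been partitioned into groups of size at most $q$. We choose a map $h:V\to[q]$ with two properties. Every value occurs at most $\tau$ times in each group. Also, for all $v$, $S\in\{N(v),P(v)\}$, $i\in[k]$ and $x\in[q]$,
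$$\sum_{u\notin T(v),\ \kappa(u)=i,\ h(u)=x}m_S(u)\le\frac{\operatorname{out}(S)}{kq}+2\varepsilon\Delta.\tag{4}$$
For a uniformly random $h$, a group violates the first property with probability at most $q/\tau!$. By (ii) and the Chernoff bound, each inequality (4) fails with probability $\exp(-\Omega(\tau^2))$. Each event shares variables with $d^{O(1)}$ others, so the local lemma provides $h$.

Put $Y_{i,x}=\{v\in Y_i:h(u_i(v))=x\}$. For $v\in Y_{i,x}$, the left side of (4) is at least $|S\cap Y_{i,x}|$, because no vertex of $T(v)$ has $\kappa$-value $i$. By (3), the graph $H[Y_{i,x}]$ has maximum degree at most $\Delta$, and each of its vertices has at most $(1/8+3\varepsilon)\Delta$ heavy neighbors of equal or higher rank in it. The ends of a light edge have fewer than $\tau\le\sqrt\Delta$ common neighbors. Lemma 5 therefore colors $H[Y_{i,x}]$ with at most $(1/8+5\varepsilon)\Delta$ colors.

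Add $\{u\in X_i:h(u)\ne x\}$ to each color class. The resulting sets are independent. Over all $i$ and $x$, there are at most $(1/8+5\varepsilon)d^2$ of them. They cover every pair $u\in X_i$, $v\in Y_i$ with $h(u)\ne h(u_i(v))$.

**Step 4: Repeating the round.** Call two vertices equivalent if they have received the same value of $h$ in all rounds so far. Before each round, divide every equivalence class of size $s$ into $\lceil s/q\rceil$ groups of size at most $q$. The classes that arise from it have size at most $\tau\lceil s/q\rceil\le\max\{\tau,2\tau s/q\}$. After
$$\left\lceil\frac{\log n}{\log(q/(2\tau))}\right\rceil=(1+o(1))\frac{\log n}{\log d}$$
rounds, every class has size at most $\tau$.

Number the vertices within each final class. Let $\nu(u)$ record the number of $u$, the value $\kappa(u)$, and whether $u\in X_{\kappa(u)}$. Distinct vertices with the same $\nu$ lie in different classes, so some round gives them different values of $h$. Step 3 now yields the following statement.

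$(*)$ *If $v\to u'$ is good, $u\ne u'$ and $\nu(u)=\nu(u')$, then $\{u,v\}$ is covered.*

**Step 5: The remaining pairs.** Greedily choose a proper coloring $\psi$ of $H$, with at most $d^5$ colors, that is injective on every bundle. Define the proper coloring
$$\mu(v)=\big(\psi(v),\ \nu(v),\ \{\nu(u):v\to u\text{ is good}\},\ \{\beta(B):v\in B\}\big).$$
Its colors can be encoded with $O(d^5\sqrt{\log n})$ bits. Apply Lemma 3, at a cost of $O(d^8\sqrt{\log n})=O(\log n)$ independent sets.

Let $u,v$ be distinct nonadjacent vertices that these last sets do not cover. By symmetry, we may assume that $\mu(u)=\mu(u')$ for some $u'\in N(v)$. Note that $u'\ne u$. There are three cases.

*Case 1: $u'$ and $v$ lie in a bundle $B$.* Then $u$ lies in a bundle $B'$ with $\beta(B')=\beta(B)$. Since $\psi(u)=\psi(u')$, we have $B'\ne B$. Lemma 4 covers $\{u,v\}$.

*Case 2: $v\to u'$ is good.* Statement $(*)$ applies.

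*Case 3: $u'\to v$ is good.* Then there is a good arc $u\to v'$ with $\nu(v')=\nu(v)$. Since $u$ and $v$ are nonadjacent, $v'\ne v$. Statement $(*)$ applies with the roles of $u$ and $v$ exchanged.

All non-edges of $H$ are therefore covered, and the number of independent sets used is at most
$$\Big(\frac18+5\varepsilon+o(1)\Big)\frac{d^2\log n}{\log d}+O\Big(\frac{d^2\log n}{\log^2d}\Big)+O(\log n).$$
Since $\varepsilon$ was arbitrary, Theorem 4 follows. ∎
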